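\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Yh}{\widehat{\mathcal Y}}
\newcommand{\yh}{\widehat y}
\newcommand{\er}{\mathrm{er}}
\newcommand{\rk}{\mathrm{er}^{\mathrm{rank}}}
\newcommand{\fit}{\overline{\mathrm{er}}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Agnostic Regret Bounds for Bipartite Ranking:\\ Pointwise Losses Must Lose a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly proper losses control the bipartite ranking regret of a scoring function when regrets are measured against the Bayes optimum (Agarwal, 2014). We determine exactly what remains of this guarantee when the benchmark is the best member of a given class, with the link function fitted to each member. Suppose the class contains a function with ranking error $\eps$. We find the optimal regret bound for every monotone pointwise loss, convex or not. The worst-case ranking error of a minimizer has order $\sqrt\eps$ for the squared loss and $\sqrt\eps/\ln(1/\eps)$ for the logistic loss, but is only $(1+o(1))\,\eps\ln(1/\eps)$ for the exponential loss. No monotone pointwise loss improves on the last expression, including its leading constant, even for linear functions in the plane. In the worst case over class proportions, the exponential loss is exactly optimal for every $\eps$, and is essentially the only optimal loss. Convex pairwise losses can avoid the logarithm. We compute the limiting approximation ratio of every convex non-increasing pairwise loss: it is $\pi/\ln 2$ for the logistic loss, and its smallest value is $e$, attained only by the hinge loss.
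\end{abstract}

%==========================================
\section{Introduction}

In bipartite ranking one seeks a scoring function with small ranking error, that is, with large area under the ROC curve (AUC). Scoring functions are often selected by a \emph{pointwise} loss, which looks at one example at a time. Agarwal \cite{Agarwal14} justified this practice for all strongly proper losses, by bounding the ranking regret by a multiple of the square root of the surrogate regret. That bound is the same for the exponential and logistic losses, and differs only by a constant for the squared and spherical losses. The paper ends by asking how these losses compare with their \emph{pairwise} versions.

Both regrets in \cite{Agarwal14} are measured against all measurable functions. The bound is therefore useful when the model can approximate the true class probabilities. We ask how far it can be extended to the agnostic setting, where we know only that some member of a class $\F$ has ranking error at most $\eps$. Ranking error ignores the scale of the scores, so we let the surrogate ignore it too, by evaluating each function with its best monotone link. This is the criterion used when models are compared after isotonic calibration \cite{ZE02}. For linear $\F$ it amounts to fitting a single-index model \cite{KS09}.

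Our results are as follows; Table~\ref{tab} lists some consequences.
\begin{enumerate}
\item For every monotone pointwise loss, every class proportion, every $\eps\in(0,\frac12)$ and every value of the surrogate regret, we determine the best possible bound on the ranking error (Theorem~\ref{thm:main}).
\item Every such loss can select a function with ranking error $(1-o(1))\,\eps\ln(1/\eps)$, even if the loss is tuned to $\eps$ and to the class proportion. The exponential loss matches this. A loss whose conditional Bayes risk is not proportional to that of the exponential loss is strictly worse at every $\eps$, for some class proportion (Theorem~\ref{thm:exp}).
\item For every convex non-increasing pairwise loss $\phi$, suitably normalized, the worst-case approximation ratio tends to $\inf_{\beta>0}\int\phi(\beta z)e^z\,dz\ge e$ as $\eps\to0$ (Theorem~\ref{thm:pair}).
\end{enumerate}
The asymptotic lower bounds hold when $\F$ is the class of all linear functions on $\R^2$. In the agnostic setting, these results give a quantitative comparison of the two approaches. Passing to pairs changes nothing for the exponential loss, while for the logistic loss it replaces an unbounded approximation ratio by a constant.

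\begin{table}[t]
\caption{Worst-case ranking error of a surrogate minimizer when the class contains a function with ranking error $\eps$. Here $p=\P(Y=1)$ and $\kappa=\sqrt{\max(p,1-p)/\min(p,1-p)}$. The entries $1$ hold for every $\eps$; the others are asymptotic equivalents as $\eps\to0$.}
\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Loss} & Pointwise, fixed $p$ & Pointwise, supremum over $p$ & Pairwise\\
\hline\hline
Exponential & $\eps\ln(1/\eps)$ & $\eps\ln(1/\eps)$ & $\eps\ln(1/\eps)$\\ \hline
Logistic & $\pi\kappa\sqrt{8\eps/3}\,/\ln(1/\eps)$ & $1$ & $(\pi/\ln2)\,\eps$\\ \hline
Squared hinge & $\kappa\sqrt{2\eps/3}$ & $1$ & $(e^2/2)\,\eps$\\ \hline
Hinge & $\kappa\sqrt{2\eps}$ & $1$ & $e\,\eps$\\ \hline
Spherical & $\kappa\sqrt{(4-\pi)\eps}$ & $1$ & --\\ \hline
\end{tabular}
\end{center}
\end{table}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:env} introduces two functions that convert between ranking error and surrogate error. Section~\ref{sec:main} shows that their composition is the optimal bound and works out examples. Section~\ref{sec:exp} optimizes over pointwise losses, Section~\ref{sec:pair} treats pairwise losses, and Section~\ref{sec:concl} lists open questions.

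%==========================================
\section{Formal Setup and Background}
\label{sec:setup}

\subsection{Bipartite Ranking}

Let $D$ be a distribution on $\X\times\{\pm1\}$ with $p=\P(Y=1)\in(0,1)$, and put $q=1-p$. Let $X^+$ and $X^-$ be independent draws from the two class-conditional distributions. The \emph{mass} of a set of positives or negatives always means its class-conditional probability. All functions are assumed measurable. The ranking error of $f:\X\to\R$ is
\[
\rk_D[f]=\P\big(f(X^+)<f(X^-)\big)+\tfrac12\,\P\big(f(X^+)=f(X^-)\big).
\]
For a class $\F$ of such functions, let $\opt_D(\F)=\inf_{g\in\F}\rk_D[g]$. We drop the subscript $D$ when it is clear.

\subsection{Monotone Losses}

A pointwise loss is a function $\ell:\{\pm1\}\times\Yh\to[0,\infty)$, where $\Yh\subseteq\R$. Its error and conditional Bayes risk are
\[
\er^\ell[f]=\E\big[\ell(Y,f(X))\big],\qquad
H_\ell(\eta)=\inf_{\yh\in\Yh}\big[\eta\,\ell(1,\yh)+(1-\eta)\,\ell(-1,\yh)\big].
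\]
We call $\ell$ \emph{monotone} if $\ell(1,\cdot)$ is non-increasing and $\ell(-1,\cdot)$ is non-decreasing. Every proper composite loss is monotone on the predictions where it is finite \cite[Lemma 2]{Agarwal14}. The hinge, ramp, sigmoid and 0-1 losses are monotone as well.

Subtracting constants does not affect regrets, so we assume that $\ell(1,\cdot)$ and $\ell(-1,\cdot)$ both have infimum $0$. We also assume $H_\ell(\frac12)>0$, since otherwise constant predictions have arbitrarily small error and the loss distinguishes nothing.

\subsection{Fitted Links and Agnostic Regret}

A \emph{link} will mean any non-decreasing map $u:\R\to\Yh$. (For a proper loss on $[0,1]$, this plays the role of the inverse link $\psi^{-1}$ of \cite{Agarwal14}.) The \emph{fitted error} of $f$ and its regret within $\F$ are
\[
\fit^\ell[f]=\inf_u\er^\ell[u\circ f],\qquad
\reg^\ell_\F[f]=\fit^\ell[f]-\inf_{g\in\F}\fit^\ell[g].
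\]
A \emph{minimizer} is a member of $\F$ with zero regret. If $D$ has finite support then minimizers exist, because $\fit^\ell[f]$ depends only on how $f$ orders the support.

\begin{definition}
For $\eps\in(0,\frac12)$ and $r\ge0$, let $\Gamma_{\ell,p}(\eps,r)$ be the supremum of $\rk_D[f]$ over all $\X$, all $D$ with $\P(Y=1)=p$, all $\F$ with $\opt_D(\F)\le\eps$, and all $f\in\F$ with $\reg^\ell_\F[f]\le r$.
\end{definition}

Thus $\Gamma_{\ell,p}$ is the best agnostic regret bound for $\ell$. If $\F$ is closed under links and $f$ is $\Yh$-valued, then $\reg^\ell_\F[f]$ is at most the ordinary excess $\ell$-error of $f$ within $\F$, so our upper bounds apply to that quantity too. Also, $\rk[u\circ f]\ge\frac12\rk[f]$ for every link $u$. Hence ranking by the fitted predictions, ties included, can improve on our lower bounds by a factor of at most two.

%==========================================
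\section{Related Work}
\label{sec:related}

\subsection{Bounds Relative to the Bayes Optimum}

Regret bounds through pairwise losses appear in \cite{CLV08,GZ15}, and through balanced exponential and logistic losses in \cite{KDH11}. Our starting point is the following result. A proper loss is $\lambda$-strongly proper if predicting $\widehat\eta$ in place of the true probability $\eta$ costs at least $\frac\lambda2(\widehat\eta-\eta)^2$ in conditional risk.

\begin{theorem}[\cite{Agarwal14}]
\label{thm:agarwal}
If $\ell$ is $\lambda$-strongly proper composite, then every $f:\X\to\Yh$ satisfies
\[
\rk[f]-\inf_g\rk[g]\;\le\;\frac{\sqrt2}{pq\sqrt\lambda}\,\Big(\er^\ell[f]-\inf_g\er^\ell[g]\Big)^{1/2},
\]
where both infima are over all measurable functions.
\end{theorem}

The proof counts ties as mistakes, so it also gives the bound with $\fit^\ell[f]$ in place of $\er^\ell[f]$. The only change in our setting is therefore that the infima are restricted to $\F$. Bao and Takatsu \cite{BT25} show, for a broad class of proper losses, that the square root cannot be improved in the underlying bound on probability estimates.

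\subsection{Bounds Relative to a Class}

Mao, Mohri and Zhong prove negative results for pairwise surrogates on restricted classes \cite{MMZ23}. They also relate the pointwise and pairwise exponential and logistic losses within a class \cite{MMZ25}. Those bounds contain minimizability gaps, which need not vanish under misspecification, and they do not give a guarantee in terms of $\opt(\F)$ alone. Examples in which convex surrogates disagree with rank statistics appear in \cite{RW18}.

Our definition of $\Gamma$ is modeled on the misclassification error guarantee of Ben-David, Loker, Srebro and Sridharan \cite{BLSS12}. For linear classifiers with a fixed link, they show that convex losses give no guarantee without a margin assumption (see also \cite{LS10}). With a margin assumption, they show that the hinge loss is optimal up to a factor of two. We fit the link and assume no margin.

\subsection{Ranking Error and Calibrated Risk}

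The closest upper bound we know is due to Menon et al.\ \cite{Menon12}, who bound the squared error after isotonic regression by a multiple of $\sqrt{pq\,\rk[f]}$.\footnote{The constant $\frac12$ given there is computed from a single pooled block. Our results show that the best constant valid for all scoring functions is $\sqrt{2/3}$.} For fixed $p$ this leads to an agnostic guarantee of order $\sqrt\eps$. Inequalities between the AUC and the Bhattacharyya coefficient go back at least to \cite{Shapiro99}, and the correspondence between Bayes risks, divergences and ROC curves is developed in \cite{RW11}. The function $\sqrt{\eta(1-\eta)}$ is known to be a good splitting criterion for decision trees \cite{KM99} and to be insensitive to class weights \cite{DH00,Zimmermann19}. The optimality property of this function proved in Section~\ref{sec:exp} is, to our knowledge, new.

%==========================================
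\section{Two Envelopes of a Loss}
\label{sec:env}

Fix a monotone loss $\ell$ and $p\in(0,1)$. The cost of giving one common prediction to positives of mass $a$ and negatives of mass $b$ is
\[
h(a,b)=\inf_{\yh\in\Yh}\big[pa\,\ell(1,\yh)+qb\,\ell(-1,\yh)\big],\qquad a,b\ge0.
\]
This function is concave, positively homogeneous and non-decreasing in each argument. It vanishes on the axes and is positive elsewhere. It is continuous: in the interior by concavity, and on the axes because it is nonnegative and upper semicontinuous.

A \emph{profile} is a function $\rho:[0,1]\to[0,\infty)$ with $\int\rho\le1$; it should be thought of as the slope of an ROC curve. Put
\[
A(\rho)=\int_0^1s\,\rho(s)\,ds,\qquad S(\rho)=\int_0^1h(\rho(s),1)\,ds .
\]

\begin{definition}
The \emph{envelopes} of $\ell$ at $p$ are
\[
U(\eps)=\sup\{S(\rho):A(\rho)\le\eps\},\qquad
W(R)=\max\{ab:\ a,b\in[0,1],\ h(a,b)\le R\}.
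\]
\end{definition}

Both are non-decreasing, and $W$ is right-continuous by compactness. By concavity of $h$,
\begin{equation}
\label{eq:scale}
S(t\rho)\ge tS(\rho),\quad\text{and hence}\quad U(t\eps)\ge tU(\eps),\qquad 0<t\le1.
\end{equation}
For $\eps\le\frac12$, the profile equal to $1/(2\eps)$ on $[0,2\eps]$ and to $0$ elsewhere gives
\begin{equation}
\label{eq:flat}
U(\eps)\ge h(1,2\eps)>0 .
\end{equation}

\begin{lemma}
\label{lem:U}
If $\eps>0$ and $\opt(\F)\le\eps$, then $\inf_{g\in\F}\fit^\ell[g]\le U(\eps)$.
\end{lemma}

\begin{proof}
Let $\eps'>\eps$ and take $g\in\F$ with $\rk[g]<\eps'$. Applying a non-decreasing map to $g$ cannot decrease its fitted error, so we may apply such maps freely. Rounding $g$ to a sufficiently fine and wide finite grid keeps its ranking error below $\eps'$, by bounded convergence.

List the values of $g$ from highest to lowest, and let $(a_i,b_i)\ne(0,0)$ be their positive and negative masses. We pool adjacent violators, as in isotonic regression. If $a_ib_{i+1}<a_{i+1}b_i$, merge the values $i$ and $i+1$. This replaces the term $a_{i+1}b_i$ of the ranking error by the smaller term $\frac12(a_{i+1}b_i+a_ib_{i+1})$. After finitely many merges, the ratios $a_i/b_i\in[0,\infty]$ are non-increasing. Let $\rho$ equal $a_i/b_i$ on consecutive intervals of lengths $b_i$. Then
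\[
A(\rho)=\sum_ia_i\big(b_1+\dots+b_{i-1}+\tfrac12b_i\big)=\rk[g]<\eps',\qquad
S(\rho)=\sum_ih(a_i,b_i).
\]

Choose a finite subset of $\Yh$ containing a near-minimizer for each $h(a_i,b_i)$. Assign to value $i$ the largest minimizer of $pa_i\ell(1,\cdot)+qb_i\ell(-1,\cdot)$ on this subset. For $\yh<\yh'$, the difference
\[
\eta\,\big(\ell(1,\yh')-\ell(1,\yh)\big)+(1-\eta)\big(\ell(-1,\yh')-\ell(-1,\yh)\big)
\]
is non-increasing in $\eta$. Hence the assigned prediction is non-decreasing in $a_i/b_i$, and the assignment extends to a link. It follows that $\fit^\ell[g]\le S(\rho)\le U(\eps')\le(\eps'/\eps)U(\eps)$, using \eqref{eq:scale}. Now let $\eps'\downarrow\eps$.
\end{proof}

\begin{lemma}
\label{lem:W}
Every $f:\X\to\R$ satisfies $\rk[f]\le\P\big(f(X^+)\le f(X^-)\big)\le W\big(\fit^\ell[f]\big)$.
\end{lemma}

\begin{proof}
A link can only enlarge the event $f(X^+)\le f(X^-)$, and $W$ is right-continuous. So it suffices to prove $\P(f(X^+)\le f(X^-))\le W(\er^\ell[f])$ for $\Yh$-valued $f$ with finite error. Replace the laws of $f(X^+)$ and $f(X^-)$ by empirical measures of growing samples. The probability and the error converge almost surely, so we may assume that both laws have finite support.

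It remains to prove the following. Let $\yh_1<\dots<\yh_n$, and let $a_i,b_i\ge0$ satisfy $\sum a_i\le1$ and $\sum b_i\le1$. Then
\[
Q:=\sum_{i\le j}a_ib_j\le W(R),\qquad\text{where}\quad
R:=\sum_i\big[pa_i\,\ell(1,\yh_i)+qb_i\,\ell(-1,\yh_i)\big].
\]
We use induction on $n$. For $n=1$ the claim follows from the definition of $W$.

Let $n\ge2$. If some $a_i=0$, move the mass $b_i$ to position $i-1$, or discard it if $i=1$. If some $b_i=0$, move $a_i$ to position $i+1$, or discard it if $i=n$. Either operation removes a position, preserves $Q$ and does not increase $R$, so the induction hypothesis applies.

If all masses are positive, replace $(a_1,a_2,b_1,b_2)$ by
\[
\big(a_1+ta_2,\ (1-t)a_2,\ (1+t)b_1,\ b_2-tb_1\big).
\]
These four numbers are nonnegative for $t$ in a compact interval around $0$. The sums $a_1+a_2$ and $b_1+b_2$ do not change, so $Q$ increases by $t^2a_2b_1$. Since $R$ is affine in $t$, it has not increased at one of the two endpoints. At that endpoint one mass vanishes, and the previous case applies.
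\end{proof}

%==========================================
\section{Optimal Regret Bounds via the Envelopes}
\label{sec:main}

The two lemmas give $\Gamma_{\ell,p}(\eps,r)\le W(U(\eps)+r)$. For a matching example we need a good ranker with large fitted error and a bad ranker with small fitted error. To obtain a linear class we must also prevent combinations of the two from improving on both. In the following construction, every nonnegative combination keeps all the mistakes of one of them.

Let $\rho$ be a profile, $n\ge1$ an integer, and $a,b\in(0,1]$, with
\begin{equation}
\label{eq:cond}
A(\rho)+1/n<ab.
\end{equation}
We define a finitely supported distribution $D$ on $\R^2\times\{\pm1\}$ with $\P(Y=1)=p$. Write $I_j=(\frac{j-1}n,\frac jn]$.
\begin{enumerate}
\item A negative has \emph{level} $j\in\{1,\dots,n\}$ with probability $1/n$. A positive has level $j$ with probability $a_j=\int_{I_j}\rho$, and level $0$ with the remaining probability.
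\item At level $j$, positives have $x_1=-2j$ and negatives have $x_1=-2j+1$.
\item \emph{Mark} the positives with lowest $x_1$, up to total mass $a$, and the negatives with highest $x_1$, up to total mass $b$. Split an atom if necessary.
\item Let $x_2$ equal $-2n-\frac12$ on unmarked negatives, $-2n$ on marked positives, $2n$ on marked negatives, and $2n+\frac12$ on unmarked positives.
\end{enumerate}
Call $f$ \emph{inverted} if $f(x^+)\le f(x^-)$ for every positive $x^+$ and negative $x^-$ in the support of $D$ such that the level of $x^+$ is at least that of $x^-$. Write $f_w(x)=w_1x_1+w_2x_2$.

\begin{lemma}
\label{lem:plane}
Under $D$:
\begin{enumerate}
\item[(i)] $\rk[x_1]\le A(\rho)+1/n$ and $\rk[x_2]=ab$.
\item[(ii)] If $w\neq0$ and $w_2\ge|w_1|$, then $f_w$ puts every marked positive strictly below every marked negative.
\item[(iii)] If $w_1\ge0$ and $-w_1/(8n)\le w_2\le w_1$, then $f_w$ is inverted.
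\end{enumerate}
\end{lemma}

\begin{proof}
For a positive $x^+$ of level $i$ and a negative $x^-$ of level $j$, write $\Delta=x^+-x^-$. Then $\Delta_1\le-1$ if $i\ge j$, and $\Delta_1\ge1$ otherwise. So $\rk[x_1]=\sum_ia_i\,i/n\le A(\rho)+1/n$. The coordinate $x_2$ misranks exactly the pairs of two marked points. This proves (i).

For two marked points, $w\cdot\Delta\le2n|w_1|-4nw_2<0$, which proves (ii).

For (iii), suppose $i\ge j$. If both points were unmarked, then $x_1$ would put every marked positive below every marked negative. This would give $\rk[x_1]\ge ab$, contrary to (i) and \eqref{eq:cond}. So at least one of the points is marked, and $\Delta_2\in\{\frac12,-4n\}$. In both cases $w_2\Delta_2\le w_1/2$, and therefore $w\cdot\Delta\le-w_1/2\le0$.
\end{proof}

Three additional points take care of the remaining directions $w$.

\begin{lemma}
\label{lem:guard}
Suppose $\delta:=ab<\frac12$, and put $\theta=1-2\delta$, $B=3n$ and $B'=32nB$. Form $D'$ from $D$ by multiplying both class-conditional distributions by $\theta$, adding negative mass $2\delta$ at $(-B,-B)$, and adding positive mass $\delta$ at each of $(B',B)$ and $(B,B')$. Then both coordinates put the new positives above, and the new negative below, all the old points. Moreover, for every $w\in\R^2$, either $f_w$ is inverted or $\rk_{D'}[f_w]\ge\theta^2\delta$.
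\end{lemma}

\begin{proof}
The old points lie in $(-B,B)^2$, which gives the first claim. The function $f_0$ is inverted, so assume $\|w\|_\infty=1$. Every negative then has score at least $-2B$. If a coordinate of $w$ is less than $-1/(8n)$, one of the new positives has score less than $-4B+B$, and the ranking error is at least $\delta$. Otherwise $w_2=1$ or $w_1=1$, and Lemma~\ref{lem:plane}(ii) or (iii), respectively, gives the conclusion.
\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $\ell$ be a monotone loss, $p\in(0,1)$ and $\eps\in(0,\frac12)$.
\begin{enumerate}
\item[(a)] For every $r\ge0$,
\[
\Gamma_{\ell,p}(\eps,r)=W\big(U(\eps)+r\big).
\]
The supremum defining $\Gamma_{\ell,p}$ is unchanged if it is restricted to finitely supported distributions on $\R^2\times\{\pm1\}$ and to $\F=\{f_w:w_1,w_2\ge0\}$.
\item[(b)] Let $\eps<\delta<\min\big(\frac12,\Gamma_{\ell,p}(\eps,0)\big)$, and let $\F$ consist of all linear functions on $\R^2$. There is a finitely supported distribution with $\P(Y=1)=p$ for which $\opt(\F)\le(1-2\delta)^2\eps$, while every minimizer has ranking error at least $(1-2\delta)^2\delta$.
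\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (a) follows from Lemmas~\ref{lem:U} and~\ref{lem:W}.

For the lower bound, put $R=U(\eps)+r$. By \eqref{eq:flat}, $R>0$ and $W(R)\ge2\eps$. Take any $\delta\in(\eps,W(R))$. Scaling down a maximizer in the definition of $W(R)$ gives $a,b\in(0,1]$ with $ab=\delta$ and $h(a,b)<R$. By \eqref{eq:scale}, there is a profile $\rho$ with
\begin{equation}
\label{eq:choice}
A(\rho)<\eps,\qquad h(a,b)<S(\rho)+r .
\end{equation}
Choose $n$ with $A(\rho)+1/n\le\eps$. Then \eqref{eq:cond} holds, and the distribution $D$ above has $\rk[x_1]\le\eps$.

Suppose $f$ puts a set of positives of mass $a'$ weakly below a set of negatives of mass $b'>0$. Under any link, these points contribute at least $h(a',b')$ to the error. Indeed, moving all their predictions to the smallest prediction of those negatives increases no loss. Applying this to each level, and then using Jensen's inequality, shows that every inverted $f$ satisfies
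\begin{equation}
\label{eq:inv}
\fit^\ell_D[f]\ge\sum_{j=1}^nh(a_j,1/n)\ge\sum_{j=1}^n\int_{I_j}h(\rho(s),1)\,ds=S(\rho).
\end{equation}
Applying it to the marked points shows that the functions in Lemma~\ref{lem:plane}(ii) have fitted error at least $h(a,b)$. Hence every $f_w$ with $w_1,w_2\ge0$ has fitted error at least $\min(S(\rho),h(a,b))$.

On the other hand, $\fit^\ell_D[x_2]\le h(a,b)$. To see this, give all marked points one near-optimal prediction. Give the unmarked positives a weakly larger prediction, and the unmarked negatives a weakly smaller one, each with loss close to $0$. By \eqref{eq:choice}, $x_2$ therefore has regret at most $r$. Its ranking error is $\delta$, which proves (a).

For (b), take $r=0$ and pass to $D'$. Then $\rk_{D'}[x_1]\le\theta^2\eps$. Every inverted $f$ satisfies
\[
\fit^\ell_{D'}[f]\ge\theta S(\rho)>\theta h(a,b)\ge\fit^\ell_{D'}[x_2],
\]
where the first inequality is \eqref{eq:inv} and the last treats the new points like unmarked ones. So no minimizer is inverted, and Lemma~\ref{lem:guard} completes the proof.
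\end{proof}

\subsection{Examples}

\begin{example}[Exponential loss]
\label{ex:exp}
For $\ell(y,\yh)=e^{-y\yh}$ we have $h(a,b)=2\sqrt{pq\,ab}$, and so $W(R)=\min(1,R^2/(4pq))$. For $c>0$ define
\begin{equation}
\label{eq:hyp}
\rho_c(s)=\frac{c(1+c)}{(s+c)^2},\qquad
y_c(s)=\int_s^1\rho_c=\frac{c(1-s)}{s+c},\qquad
L=\ln(1+1/c).
\end{equation}
Then $\int\rho_c=1$, and $A(\rho_c)=\int y_c=c(1+c)L-c$ increases continuously from $0$ to $\frac12$ as $c$ runs over $(0,\infty)$. Given $\eps\in(0,\frac12)$, let $c$ solve $A(\rho_c)=\eps$, and define
\[
\Phi(\eps)=(\eps+c)L=c(1+c)L^2 .
\]
By the Cauchy--Schwarz inequality, every profile with $A(\rho)\le\eps$ satisfies
\[
\Big(\int_0^1\sqrt\rho\Big)^2\le\int_0^1(s+c)\rho(s)\,ds\int_0^1\frac{ds}{s+c}\le\Phi(\eps),
\]
with equality for $\rho_c$. Thus $U(\eps)=2\sqrt{pq\,\Phi(\eps)}$, and
\[
\Gamma_{\exp,p}(\eps,r)=\min\bigg\{1,\ \Big(\sqrt{\Phi(\eps)}+\frac r{2\sqrt{pq}}\Big)^2\bigg\}.
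\]
Since $\rho_c$ is nonconstant, has integral $1$ and is at least $e^{-L}$, we have $e^{-L}\le\Phi(\eps)<1$. As $\eps\to0$ we have $\eps\sim cL$ and $L\sim\ln(1/\eps)$. So for every $p$,
\[
\Gamma_{\exp,p}(\eps,0)=\Phi(\eps)\sim\eps\ln(1/\eps).
\]
\end{example}

\begin{example}[Logistic, squared, spherical and hinge losses]
\label{ex:others}
After a rescaling, which does not affect minimizers, each of these losses satisfies
\begin{equation}
\label{eq:gamma}
h(a,b)=\inf_{z>0}\big[pa\,z+qb\,\gamma(z)\big]
\end{equation}
for a convex non-increasing $\gamma\ge0$ with finite integral $J$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
 & Logistic & Squared, squared hinge & Spherical & Hinge\\ \hline
$\gamma(z)$ & $-\ln(1-e^{-z})$ & $(1-\sqrt z)_+^2$ & $1-\sqrt{1-(1-z)_+^2}$ & $(1-z)_+$\\
$J$ & $\pi^2/6$ & $1/6$ & $1-\pi/4$ & $1/2$
\end{tabular}
\end{center}
Appendix~\ref{app} shows that $U(\eps)\le2\sqrt{Jpq\,\eps}$, with asymptotic equality as $\eps\to0$. It also shows that as $R\to0$,
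\[
W(R)\sim\frac{R}{\min(p,q)\ln(1/R)}\quad\text{(logistic)},\qquad
W(R)\sim\frac{R}{\min(p,q)}\quad\text{(the others)}.
\]
Theorem~\ref{thm:main} then gives the fixed-$p$ column of Table~\ref{tab}.

Now fix $\eps$ and let $p\to0$. For $a,b>0$ we have $h(a,b)\sim pa\ln(1/p)$ for the logistic loss, and $h(a,b)\sim pa$ for the others. So for any $a<1$, eventually $h(a,1)<h(1,2\eps)\le U(\eps)$, and hence $\Gamma_{\ell,p}(\eps,0)\to1$. Under strong class imbalance, these losses can prefer a function that misranks almost every pair to one that misranks almost none.
\end{example}

%==========================================
\section{Optimality of the Exponential Loss}
\label{sec:exp}

The logarithm in Example~\ref{ex:exp} cannot be removed by changing the loss.

\begin{theorem}
\label{thm:exp}
Let $\ell$ be a monotone loss and $\eps\in(0,\frac12)$. Let $L$ and $\Phi=\Phi(\eps)$ be as in Example~\ref{ex:exp}.
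\begin{enumerate}
\item[(a)] For every $p\in(0,1)$,
\[
\Gamma_{\ell,p}(\eps,0)\ge\Big(\frac{\ln(1/\Phi)}L\Big)^2\Phi=(1-o(1))\,\eps\ln(1/\eps),
\]
where the $o(1)$ term depends only on $\eps$.
\item[(b)] We have $\sup_p\Gamma_{\ell,p}(\eps,0)\ge\Phi$, with equality if and only if $H_\ell(\eta)$ is a constant multiple of $\sqrt{\eta(1-\eta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define the positive continuous function $k$ and its moving average $\bar k$ by
\[
k(t)=\frac{H_\ell(\eta)}{\sqrt{\eta(1-\eta)}}\quad\text{for } t=\ln\frac\eta{1-\eta},
\qquad
\bar k(t)=\frac1{2L}\int_{-L}^Lk(t+z)\,dz .
\]
With $t_p=\ln(p/q)$, we have for $a,b>0$
\begin{equation}
\label{eq:hk}
h(a,b)=\sqrt{pq\,ab}\;k\big(t_p+\ln(a/b)\big).
\end{equation}
The substitution $z=\ln\rho_c(s)$ maps $[0,1]$ onto $[-L,L]$, with $\sqrt{\rho_c(s)}\,ds=\frac12\sqrt{c(1+c)}\,|dz|$. Therefore
\begin{equation}
\label{eq:Uk}
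U(\eps)\ge S(\rho_c)=\sqrt{pq\,\Phi}\;\bar k(t_p).
\end{equation}

(a) Put $L'=\ln(1/\Phi)\in(0,L]$, and let $z$ minimize $k(t_p+\cdot)$ on $[-L',L']$. Then $\bar k(t_p)\ge(L'/L)\,k(t_p+z)$. The numbers
\[
a=(L'/L)\sqrt\Phi\,e^{z/2},\qquad b=(L'/L)\sqrt\Phi\,e^{-z/2}
\]
lie in $(0,1]$, and \eqref{eq:hk} and \eqref{eq:Uk} give $h(a,b)\le U(\eps)$. By Theorem~\ref{thm:main}, $\Gamma_{\ell,p}(\eps,0)\ge ab=(L'/L)^2\Phi$. Both $L$ and $L'$ are asymptotic to $\ln(1/\eps)$.

(b) If $k$ is constant, then $\Gamma_{\ell,p}(\eps,0)=\Phi$ for all $p$, as in Example~\ref{ex:exp}. It remains to show that if $\Gamma_{\ell,p}(\eps,0)\le\Phi$ for all $p$, then $k$ is constant.

Suppose $\bar k(t_p)>k(t_p)$ for some $p$. By \eqref{eq:hk} and \eqref{eq:Uk}, some $a\in(\sqrt\Phi,1)$ satisfies $h(a,a)\le U(\eps)$. Then $\Gamma_{\ell,p}(\eps,0)\ge a^2>\Phi$, a contradiction. Hence $\bar k\le k$ on all of $\R$.

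We now use the classical fact that a nonnegative superharmonic function of a recurrent random walk is constant, which has a short proof here. The function $N(z)=(L-|z|)_+^2/(4L)$ has distributional second derivative equal to the uniform density on $[-L,L]$ minus a unit mass at $0$. So $(N*k)''=\bar k-k\le0$. A nonnegative concave function on $\R$ is constant, and hence $\bar k=k$. For fixed $t$, the function $\min(k,k(t))$ is also nonnegative and at least its moving average, so by the same argument it equals that average. Evaluating at $t$ shows that $k\ge k(t)$ on $[t-L,t+L]$. Since $t$ is arbitrary, $k(t')=k(t)$ whenever $|t-t'|\le L$, and $k$ is constant.
\end{proof}

By Theorem~\ref{thm:main}(b), the asymptotic lower bound in (a) is witnessed by the class of linear functions on $\R^2$, and applies there to every minimizer.

%==========================================
\section{Tighter Bounds via Pairwise Losses}
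\label{sec:pair}

Let $\phi:\R\to[0,\infty)$ be convex and non-increasing, normalized so that $\phi(0)=1$ and $\phi(t)\to0$ as $t\to\infty$. Define
\[
\fit^\phi[f]=\inf_u\E\Big[\phi\big(u(f(X^+))-u(f(X^-))\big)\Big],
\]
where $u:\R\to\R$ ranges over non-decreasing maps. Regret, minimizers and $\Gamma_\phi(\eps,r)$ are defined as before, and now do not depend on $p$. Put
\[
C_\phi=\inf_{\beta>0}I(\beta)\in(0,\infty],\qquad I(\beta)=\int_{-\infty}^\infty\phi(\beta z)\,e^z\,dz .
\]

\begin{theorem}
\label{thm:pair}
For every such $\phi$, the following hold.
\begin{enumerate}
\item[(a)] $\Gamma_\phi(\eps,r)\le C_\phi\,\eps+r$.
\item[(b)] Let $K<C_\phi$, and let $\F$ consist of all linear functions on $\R^2$. For every sufficiently small $\eps$ there is a finitely supported distribution with $\opt(\F)\le\eps$ for which every minimizer has ranking error at least $K\eps$. Hence $\Gamma_\phi(\eps,0)/\eps\to C_\phi$ as $\eps\to0$.
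\item[(c)] $C_\phi\ge e$, with equality if and only if $\phi(t)=(1-t/m)_+$ for some $m>0$.
\end{enumerate}
\end{theorem}

For the hinge loss, the logarithmic link used below is a continuous form of the geometric strategy that achieves ratio $e$ in randomized online bidding \cite{CKNY08}.

Let $\mu$ be the second derivative of $\phi$, viewed as a measure. The standard representation of a convex function, together with Tonelli's theorem, gives
\begin{equation}
\label{eq:mu}
\phi(t)=\int(m-t)_+\,\mu(dm),\qquad \int m_+\,\mu(dm)=1,\qquad I(\beta)=\int\beta e^{m/\beta}\,\mu(dm).
\end{equation}
The lower bound rests on the next lemma, which uses the notation of \eqref{eq:hyp}.

\begin{lemma}
\label{lem:pair}
Let $S_\phi(c)$ be the infimum of $\E[\phi(V^+-V^-)]$ over independent real random variables satisfying
\begin{equation}
\label{eq:roc}
\P(V^+\le t)\ge y_c\big(\P(V^->t)\big)\qquad\text{for all }t\in\R.
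\end{equation}
Then $\liminf_{c\to0}S_\phi(c)/A(\rho_c)\ge C_\phi$.
\end{lemma}

\begin{proof}
For small $c$, put
\[
M=\ln(1/c),\qquad\Lambda=\ln\frac1{M^2c},\qquad c'=c\,\frac{M-1}{M+1}.
\]
Then $\Lambda\to\infty$ and $c'\Lambda\sim A(\rho_c)$ as $c\to0$. Also $y_c(s)\ge c'/s$ for $s\in[Mc,1/M]$.

Let $V^\pm$ satisfy \eqref{eq:roc}. Write $s_t=\P(V^->t)$, and let $\tilde s_t$ be the point of $[Mc,1/M]$ nearest to $s_t$. Define
\[
t_0=\inf\{t:s_t\le1/M\},\qquad t_1=\inf\{t:s_t<Mc\},\qquad T=t_1-t_0\ge0 .
\]
The function $\xi(t)=-\ln(M\tilde s_t)$ is non-decreasing, equals $0$ for $t<t_0$, and equals $\Lambda$ for $t>t_1$.

Fix $m>-T$. For $t_0<t<t_1+m$ we have $s_t\le\tilde s_t$ and $s_{t-m}\ge\tilde s_{t-m}$. Since $y_c$ is decreasing, \eqref{eq:roc} gives $\P(V^+\le t)\ge c'/\tilde s_t$ for these $t$. By independence,
\[
\E\big[(m-V^++V^-)_+\big]=\int_\R\P(V^+\le t)\,s_{t-m}\,dt\ \ge\ c'\int_{t_0}^{t_1+m}e^{\xi(t)-\xi(t-m)}\,dt .
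\]
The integral of $\xi(t)-\xi(t-m)$ over $\R$ is $m\Lambda$. This difference is nonpositive outside $[t_0,t_1+m]$, so its integral over that interval is at least $m\Lambda$. By Jensen's inequality, the right-hand side above is at least $c'(T+m)\,e^{m\Lambda/(T+m)}$. Writing $\beta_m=(T+m)/\Lambda$ and integrating against $\mu$, we obtain
\begin{equation}
\label{eq:fatou}
\frac{\E[\phi(V^+-V^-)]}{c'\Lambda}\ge\int_{\{m:\,\beta_m>0\}}\beta_m\,e^{m/\beta_m}\,\mu(dm).
\end{equation}

Consider any sequence $c\to0$ with corresponding pairs $V^\pm$. Pass to a subsequence on which $T/\Lambda\to\beta\in[0,\infty]$, so that $\beta_m\to\beta$ for every $m$. If $0<\beta<\infty$, Fatou's lemma shows that the lower limit of the right-hand side of \eqref{eq:fatou} is at least $I(\beta)\ge C_\phi$. If $\beta\in\{0,\infty\}$, the integrand tends to infinity for every $m>0$. Since $\mu((0,\infty))>0$, the lower limit is then infinite.
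\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
(a) Assume $C_\phi<\infty$. Since $\phi\ge1$ on $(-\infty,0]$, we have $\rk[f]\le\fit^\phi[f]$. It therefore suffices to show $\fit^\phi[g]\le I(\beta)\,\rk[g]$ for every $g$ and every $\beta$ with $I(\beta)<\infty$.

Let $G(t)=\P(g(X^+)<t)+\frac12\P(g(X^+)=t)$, so that $\E[G(g(X^-))]=\rk[g]$. Use the link $u=\beta\ln(G+\tau)$, where $\tau>0$. The randomized probability integral transform gives a variable $Z$, uniform on $[0,1]$ and independent of $X^-$, with $\E[Z\mid X^+]=G(g(X^+))$. Condition on $X^-$ and put $y=G(g(X^-))+\tau$. The map $v\mapsto\phi(\beta\ln((v+\tau)/y))$ is convex, being a convex non-increasing function of a concave function. By Jensen's inequality, the conditional expected loss is at most
\[
\int_0^1\phi\Big(\beta\ln\frac{v+\tau}y\Big)\,dv\le y\,I(\beta).
\]
Take expectations and let $\tau\to0$.

(c) We have $\beta e^{m/\beta}\ge e\,m_+$, with equality only at $m=\beta$. By \eqref{eq:mu}, $I(\beta)\ge e$, with equality exactly when $\mu$ is concentrated at $\beta$, that is, when $\phi(t)=(1-t/\beta)_+$. By Fatou's lemma, $I$ is lower semicontinuous and tends to infinity as $\beta\to0$ or $\beta\to\infty$. So its infimum is attained, and the claim follows.

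(b) Fix $K'$ with $\max(K,1)<K'<C_\phi$. For small $\eps$, choose $c$ with $A(\rho_c)=\eps-\eps^2$. Apply the construction of Section~\ref{sec:main} with $\rho=\rho_c$, $n\ge\eps^{-2}$, $a=1$ and $b=\delta=K'\eps$. Condition \eqref{eq:cond} holds, and $x_1$ has ranking error at most $\eps$ under both $D$ and $D'$.

Let $f$ be inverted, let $u$ be a link, and put $V^\pm=u(f(X^\pm))$ under $D$. We check \eqref{eq:roc}. It is trivial if $s=\P(V^->t)$ equals $1$. Otherwise choose $j$ with $\frac{j-1}n\le s<\frac jn$. The negatives of level at most $j$ have mass $j/n>s$, so one of them receives a prediction at most $t$. Then so does every positive of level at least $j$, and these have mass $y_c(\frac{j-1}n)\ge y_c(s)$.

By Lemma~\ref{lem:pair}, for small $\eps$ every inverted $f$ therefore satisfies
\[
\fit^\phi_{D'}[f]\ge\theta^2\,\fit^\phi_D[f]\ge\theta^2S_\phi(c)>\theta^2\delta .
\]
On the other hand, $\fit^\phi_{D'}[x_2]\le\theta^2\delta$: tie all marked points, and send the other positives towards $+\infty$ and the other negatives towards $-\infty$. So no minimizer under $D'$ is inverted. By Lemma~\ref{lem:guard}, every minimizer has ranking error at least $\theta^2K'\eps$, which exceeds $K\eps$ for small $\eps$.
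\end{proof}

\begin{example}[Pairwise squared hinge, logistic and exponential losses]
For $\phi(t)=(1-t)_+^2$ we have $I(\beta)=2\beta^2e^{1/\beta}$, so $C_\phi=e^2/2$. For $\phi(t)=\log_2(1+e^{-t})$, the integral $I(\beta)$ is infinite when $\beta\le1$, and otherwise
\[
I(\beta)=\int_0^\infty\log_2(1+v^{-\beta})\,dv=\frac{\pi}{\ln2\,\sin(\pi/\beta)} .
\]
So $C_\phi=\pi/\ln2$. For $\phi(t)=e^{-t}$ we have $C_\phi=\infty$. In this case, optimizing an additive constant in the link gives $\fit^{\exp}[f]=2(pq\,\fit^\phi[f])^{1/2}$, the identity behind the equivalence of AdaBoost and RankBoost \cite{RS09}. The pointwise and pairwise minimizers thus coincide, and $\Gamma_\phi(\eps,0)=\Phi(\eps)$. This completes Table~\ref{tab}.
\end{example}

%==========================================
\section{Conclusion and Open Questions}
\label{sec:concl}

Theorem~\ref{thm:agarwal} does not extend to the agnostic setting for any monotone pointwise loss, even with a fitted link and a constant factor in front of the best ranking error in the class. The smallest achievable factor is asymptotically $\ln(1/\eps)$. Strong properness does not predict which losses achieve it: the exponential and logistic losses are both $4$-strongly proper, yet their guarantees differ polynomially. Convex pairwise losses achieve constant factors, the best being $e$.

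Our results concern population errors and say nothing about the cost of minimizing jointly over a class and a link, which is in general a non-convex problem. It would be interesting to know under which assumptions on the instances the guarantee $\Phi(\eps)$ can be reached efficiently. A second question concerns convex losses that look at more than two examples at once: does their best approximation ratio tend to $1$ as the number of examples grows, and at what rate?

%==========================================
\appendix
\section{Asymptotics for Example~\ref{ex:others}}
\label{app}

\paragraph{The envelope $U$.}
Put $\sigma=\sqrt{qJ/(p\eps)}$. Taking $z=\sigma s$ in \eqref{eq:gamma} shows that every profile with $A(\rho)\le\eps$ satisfies
\[
S(\rho)\le p\sigma\eps+qJ/\sigma=2\sqrt{Jpq\,\eps}.
\]
For the converse, fix $0<z_0<z_1<\infty$ and let $\gamma'$ be the right derivative of $\gamma$. Set $\rho(s)=-(q/p)\gamma'(\sigma s)$ when $\sigma s\in[z_0,z_1]$, and $\rho(s)=0$ otherwise. For small $\eps$ this is a profile, since $z_1/\sigma\le1$ and $\int\rho\le q\gamma(z_0)/(p\sigma)\le1$. Tonelli's theorem gives $\int_0^\infty-z\gamma'(z)\,dz=J$, so $A(\rho)\le qJ/(p\sigma^2)=\eps$. When $\sigma s\in[z_0,z_1]$, convexity shows that $z=\sigma s$ attains the infimum defining $h(\rho(s),1)$. Hence
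\[
S(\rho)=\frac q\sigma\int_{z_0}^{z_1}\big(\gamma(z)-z\gamma'(z)\big)\,dz .
\]
The integral tends to $2J$ as $z_0\to0$ and $z_1\to\infty$. Therefore $U(\eps)\sim2\sqrt{Jpq\,\eps}$.

\paragraph{The envelope $W$.}
Let $V(\delta)=\min\{h(a,b):a,b\in[0,1],\ ab=\delta\}$. This function is non-decreasing, is positive for $\delta>0$, and satisfies $W(R)=\max\{\delta:V(\delta)\le R\}$. By homogeneity,
\[
V(\delta)/\delta=\min\{h(\alpha,\beta):\alpha,\beta\ge1,\ \alpha\beta=1/\delta\}.
\]

For the squared, spherical and hinge losses, $h(1,t)\to p$ and $h(t,1)\to q$ as $t\to\infty$. One of $\alpha,\beta$ is at least $\delta^{-1/2}$, and the choices $(1,1/\delta)$ and $(1/\delta,1)$ are allowed. By monotonicity of $h$, it follows that $V(\delta)\sim\min(p,q)\,\delta$.

For the logistic loss,
\[
h(\alpha,\beta)=p\alpha\ln\Big(1+\frac{q\beta}{p\alpha}\Big)+q\beta\ln\Big(1+\frac{p\alpha}{q\beta}\Big).
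\]
Put $\Lambda=\ln(1/\delta)$ and suppose $\alpha\le\beta$. If $\alpha\le\Lambda^2$, the first term is at least $p\ln\big(q/(p\delta\Lambda^4)\big)=(1-o(1))\,p\Lambda$. If $\alpha>\Lambda^2$, it is at least $p\Lambda^2\ln(1+q/p)$, which is larger still. Moreover $h(1,1/\delta)\sim p\Lambda$. The case $\alpha\ge\beta$ is symmetric, so $V(\delta)\sim\min(p,q)\,\delta\ln(1/\delta)$. Inverting these two equivalents gives the stated behavior of $W$.

%==========================================
\end{document}
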